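\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[title]{appendix}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\lam}{(-\lambda)}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Consistency of Bias-Adjusted 2SLS-Ridge\\ without Random Matrix Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Farbmacher, Groh, M\"uhlegger and Vollert use random matrix theory to find the many-instrument bias of 2SLS with a Ridge first stage, and to show that a trace adjustment removes it. We give an elementary proof of both theorems. Deleting one observation shows that the numerator and denominator of each estimator stay close to their means. Deleting two shows that the adjustment leaves a strictly positive signal, a step that the original proof omits. The consistency proof needs no limit theorem for eigenvalues and no random coefficients: it covers every first-stage vector whose length stays away from zero, whether there are fewer or more instruments than observations.
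\end{abstract}

\section{Introduction}

In this paper, we give a short, self-contained proof that the bias-adjusted two-stage least-squares (2SLS) Ridge estimator of \citet{FGMV} is strongly consistent. The same argument yields their formula for the bias of the unadjusted estimator. These are Theorems 4.2 and 4.1 of their paper, and we keep this numbering.

With many instrumental variables (IV), the first stage fits part of the endogenous noise. Under homoskedasticity, the expected contribution of this noise is proportional to the trace of the first-stage smoother. Subtracting a multiple of the identity to make the trace vanish is a classical remedy \citep{Nagar,DN}. For least-squares, it simply multiplies the signal by $1-k/n$, where $k$ is the number of instruments and $n$ the sample size. For Ridge, the signal is no longer an eigenvector of the smoother, and it is not obvious that any of it survives, particularly when $k>n$.

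The original proof, which is the only one we know of, rests on three results from random matrix theory (RMT). The first is the concentration lemma for quadratic forms in \citet[Lemma C.3 of the supplement]{DW}, derived from \citet[Lemma B.26]{BS}. That lemma assumes a bounded spectrum, so a second result is implicit: a bound on the largest sample eigenvalue, as in \citet{YBK}. The third is the Marchenko--Pastur theorem, by which the resulting traces are evaluated. The proof ends by dividing by the limit of the denominator, which is not shown to be nonzero.

We condition on the first-stage coefficients instead of the instruments. The observations are then i.i.d., and two remarks suffice. The residual quadratic form of Ridge is the minimum of a sum of squares, so deleting an observation changes it by at most one squared prediction error. This gives concentration. An off-diagonal entry of the Ridge smoother is a positive semidefinite kernel in the two observations it links. This gives a positive signal. Consistency follows with none of the three RMT results. The one probabilistic tool is a moment inequality, which we prove in a paragraph. For the bias formula, the Marchenko--Pastur theorem serves only to define the two constants that appear in the statement.

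Our ingredients have precedents. The moment inequality is an $L^r$ form of the inequality of \citet{ES}; see \citet{BBLM}. We obtain it from a martingale bound found in \citet{Rio}. Deleting an observation from a penalized objective is the stability method of \citet{BE}, and \citet{MR} use exchangeability for an elementary analysis of Ridge prediction risk. Block inversion is routine in RMT, and the positivity of power series in an inner product goes back to \citet{Schoenberg}. In econometrics, the split into diagonal and off-diagonal terms underlies jackknife IV. \citet{HK} combine the jackknife with Ridge under a condition on the signal that survives regularization, and \citet[Proposition 2]{DKM} bound the squared off-diagonal entries of a Ridge smoother from below. Nonrandom coefficients can also be handled by finer RMT tools, as \citet{HMRT} do for prediction. We have not seen the kernel argument used to bound the first-stage signal.

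\section{Model and 2SLS Estimation}

The data are $y,x\in\mathbb{R}^n$ and an $n\times k$ matrix $Z$ with rows $z_i'$, related by
\begin{equation*}
y=\beta x+\varepsilon, \qquad x=Z\pi+\nu .
\end{equation*}
Fix $\lambda>0$. The Ridge smoother and its adjusted version are
\begin{equation*}
P=Z(Z'Z+n\lambda I_k)^{-1}Z', \qquad S=P-\frac{\tr P}{n}\,I_n ,
\end{equation*}
so that $0\preceq P\preceq I_n$ and $\tr S=0$. The two estimators are
\begin{equation*}
\widetilde\beta_\lambda=\frac{x'Py}{x'Px}, \qquad \widehat\beta_\lambda=\frac{x'Sy}{x'Sx}.
\end{equation*}

\begin{assumption}[Model]\label{A1}
The pairs $(\varepsilon_i,\nu_i)$ are i.i.d., centered normal and independent of $(Z,\pi)$. Their covariance matrix is positive definite, with entries $\sigma_\varepsilon^2$, $\sigma_{\varepsilon\nu}$ and $\sigma_\nu^2$.
\end{assumption}

\begin{assumption}[High-Dimensional Asymptotics]\label{A2}\
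\begin{itemize}
\item[a)] $Z=W\Sigma^{1/2}$, where $W$ has i.i.d.\ entries with mean zero, variance one and uniformly bounded eighth moment. The eigenvalues of the deterministic matrix $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.
\item[b)] $k/n\to\gamma\in(0,\infty)$ as $n\to\infty$.
\item[c)] The spectral distribution of $\Sigma$ converges to a distribution $H$. We write $\tau=\int t\,dH(t)=\lim\tr(\Sigma)/k$.
\end{itemize}
\end{assumption}

\begin{assumption}[Random Coefficients]\label{A3}
The entries of $\pi$ have mean zero and variance $\alpha^2/k>0$. They are independent of each other and of $W$, and $\E|\sqrt{k}\,\pi_j|^{4+\delta}$ is uniformly bounded for some $\delta>0$.
\end{assumption}

This is the setting of \citet{FGMV}, with two conventions made explicit. First, their proof uses $\tr(Z'Z/n)/k\to1$, which is the normalization $\tau=1$. We allow any $\tau$. Second, their Assumption 3 displays only the mean and covariance of $\pi$. Independence is invoked in their proof, and the moment bound is a hypothesis of the concentration lemma they apply. Some such condition is indispensable.\footnote{Let a single fair coin decide whether $\pi=0$ for all $n$ or $\pi\sim N(0,2\alpha^2I_k/k)$. The mean and covariance are as required. When $\pi=0$, however, $\widehat\beta_\lambda-\beta$ is symmetrically distributed about $\sigma_{\varepsilon\nu}/\sigma_\nu^2$, so it cannot tend to zero if $\sigma_{\varepsilon\nu}\ne0$.} Our consistency theorem dispenses with Assumptions \ref{A2}c) and \ref{A3}, and normality is used only to ensure eight finite moments.

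To connect with their notation, let $\widehat m=\tr(Z'Z/n+\lambda I_k)^{-1}/k$ and $\widehat v=\tr(ZZ'/n+\lambda I_n)^{-1}/n$. Summing over the nonzero eigenvalues $\ell_j$ shared by $Z'Z/n$ and $ZZ'/n$ gives
\begin{equation}\label{eq:trace}
\tr P=\sum_j\frac{\ell_j}{\ell_j+\lambda}=k(1-\lambda\widehat m)=n(1-\lambda\widehat v).
\end{equation}
Thus $S$ is their matrix $P-(1-\lambda\widehat v)I_n$. Their bias formula is expressed through the constants $m\lam$ and $v\lam$, the almost sure limits of $\widehat m$ and $\widehat v$ under Assumption \ref{A2} \citep{MP,Silverstein}, and through $p\lam=1-\lambda m\lam$. We use nothing about these constants beyond this definition.

We write $|\cdot|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|X\|_r=(\E|X|^r)^{1/r}$. Positive constants $c$ and $C$ may depend on $\lambda$ and on the bounds in the assumptions, but not on $n$ or on the value of $\pi$.

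\section{Results from Deleting Observations}

We need three lemmas, all proved in Appendix \ref{app:lemmas}. The first says that a statistic is concentrated if no single variable matters much.

\begin{lemma}\label{L1}
Let $r\ge2$, and let $F,F_1,\dots,F_N\in L^r$ be functions of independent variables $X_1,\dots,X_N$ such that $F_i$ does not involve $X_i$. Then
\begin{equation}\label{eq:ES}
\|F-\E F\|_r^2\le4(r-1)\sum_{i=1}^N\|F-F_i\|_r^2 .
\end{equation}
In particular, if $\xi\in\mathbb{R}^k$ has independent centered entries with $\|\xi_j\|_{2r}\le K$, then for every deterministic vector $b$ and symmetric matrix $A$,
\begin{equation}\label{eq:forms}
\|b'\xi\|_{2r}\le C_rK|b|, \qquad \|\xi'A\xi-\E[\xi'A\xi]\|_r\le C_rK^2\sqrt{k}\,|A| .
\end{equation}
\end{lemma}

The second lemma comes from deleting one observation from the Ridge objective.

\begin{lemma}\label{L2}
Under Assumption \ref{A2}a)--b), let $s,t\in\mathbb{R}^n$ be random vectors such that the triples $(z_i,s_i,t_i)$ are i.i.d.\ with finite eighth moments. Then, for $B\in\{I_n,P,S\}$,
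\begin{equation*}
\|s'Bt-\E[s'Bt]\|_4\le C\sqrt{n}\,\|s_1\|_8\|t_1\|_8 .
\end{equation*}
\end{lemma}

The third comes from deleting two observations. It shows that the adjustment retains a fixed share of the signal in every direction.

\begin{lemma}\label{L3}
Under Assumption \ref{A2}a)--b), $\E[Z'SZ]/n\succeq cI_k$ for all large $n$.
\end{lemma}

\section{2SLS Estimation without RMT}

Both theorems are read off from one expansion. Let Assumptions \ref{A1} and \ref{A2}a)--b) hold, and let $\pi$ be independent of $W$. Given $\pi$, the observations are i.i.d., and $\|x_1\|_8\le C(1+|\pi|)$ by \eqref{eq:forms}. For $B\in\{I_n,P,S\}$, write each form as its mean given $\pi$ plus a remainder:
\begin{align}
\frac{x'B\varepsilon}{n}&=\sigma_{\varepsilon\nu}\frac{\E[\tr B]}{n}+(1+|\pi|)\,R_{1n}, \label{eq:num}\\
\frac{x'Bx}{n}&=\pi'\,\frac{\E[Z'BZ]}{n}\,\pi+\sigma_\nu^2\frac{\E[\tr B]}{n}+(1+|\pi|)^2R_{2n}. \label{eq:den}
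\end{align}
The means take this form because the errors are centered, i.i.d.\ and independent of $(Z,\pi)$. Lemma \ref{L2}, applied given $\pi$, yields $\E[R_{jn}^4]\le C/n^2$. Hence $\sum_nR_{jn}^4$ is finite almost surely, and
\begin{equation}\label{eq:rem}
R_{1n}\to_{a.s.}0, \qquad R_{2n}\to_{a.s.}0 .
\end{equation}

\subsection{Bias Approximation}

Taking $B=P$ gives the bias of 2SLS-Ridge. With $\tau=1$, the following is Theorem 4.1 of \citet{FGMV}.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3},
\begin{equation*}
\widetilde\beta_\lambda-\beta\to_{a.s.}
\frac{\sigma_{\varepsilon\nu}\big(1-\lambda v\lam\big)}
{\alpha^2\big(\tau-\lambda p\lam\big)+\sigma_\nu^2\big(1-\lambda v\lam\big)} .
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:T1}.
\end{proof}

\subsection{Bias-Adjustment}

For $B=S$, the trace terms in \eqref{eq:num} and \eqref{eq:den} are exactly zero, and Lemma \ref{L3} bounds the signal from below. No limit has to be computed.

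\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2}a)--b) hold. Let $\pi$ be deterministic, or random and independent of $W$, with $\liminf_n|\pi|>0$ almost surely. Then
\begin{equation*}
\widehat\beta_\lambda-\beta\to_{a.s.}0 .
\end{equation*}
In particular, this holds under the conditions of Theorem \ref{T1}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:T2}.
\end{proof}

The last assertion is Theorem 4.2 of \citet{FGMV}. The general statement shows that the first stage need not be dense: a single instrument with a fixed nonzero coefficient is enough. Lemma \ref{L3} also justifies the division at the end of the original proof, where the limit below is called $\alpha^2f\lam$ and $\tau=1$.

\begin{corollary}\label{C1}
Under the conditions of Theorem \ref{T1},
\begin{equation*}
x'Sx/n\to_{a.s.}\alpha^2\big(\tau-(\lambda+\gamma\tau)p\lam\big)>0 .
\end{equation*}
\end{corollary}
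\begin{proof}
See Appendix \ref{app:C1}.
\end{proof}

\section{Conclusion}

Bias-adjusted 2SLS-Ridge is consistent for three reasons: the adjusted smoother has trace zero, no single observation moves the Ridge objective much, and the off-diagonal entries of the smoother form a positive kernel. None of these depends on a limiting spectrum, on random coefficients, or on whether $k$ is smaller than $n$. RMT remains useful for evaluating the size of the bias and the asymptotic variance. The variance and the choice of $\lambda$ are not treated here.

\begin{appendices}

\section{Proof of Lemmas}\label{app:lemmas}

\subsection*{Proof of Lemma \ref{L1}}

\begin{proof}
If $X,D\in L^r$ and $\E[D\mid X]=0$, then
\begin{equation}\label{eq:step}
\|X+D\|_r^2\le\|X\|_r^2+(r-1)\|D\|_r^2 .
\end{equation}
To see this, we may assume $\|X\|_r>0$. By Jensen's inequality, the twice differentiable function $G(\theta)=\E|X+\theta D|^r$ has a positive minimum at $0$, so $(G^{2/r})'(0)=0$. Since $2/r\le1$, H\"older's inequality gives
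\begin{equation*}
(G^{2/r})''\le\tfrac2r\,G^{2/r-1}G''=2(r-1)\,G^{2/r-1}\,\E\big[|X+\theta D|^{r-2}D^2\big]\le2(r-1)\|D\|_r^2 ,
\end{equation*}
and \eqref{eq:step} follows by integrating twice. Now let $\E_i$ denote expectation given $X_1,\dots,X_i$. Then $F-\E F$ is the sum of the martingale differences $(\E_i-\E_{i-1})F=(\E_i-\E_{i-1})(F-F_i)$, whose $L^r$ norms are at most $2\|F-F_i\|_r$. Iterating \eqref{eq:step} proves \eqref{eq:ES}.

For \eqref{eq:forms}, define $F_j$ by setting $\xi_j$ to zero. This changes $b'\xi$ by $b_j\xi_j$, so \eqref{eq:ES} with exponent $2r$ gives the first bound. It changes $\xi'A\xi$ by $\xi_j\big(2(A\xi)_j-A_{jj}\xi_j\big)$. By Cauchy--Schwarz and the first bound, this has $L^r$ norm at most $C_rK^2|A|$, so \eqref{eq:ES} gives the second.
\end{proof}

\subsection*{Proof of Lemma \ref{L2}}

\begin{proof}
By scaling and polarization, we may take $s=t$ and $\|t_1\|_8\le1$. For $B=I_n$, apply \eqref{eq:ES} with $F_i=|t|^2-t_i^2$. For $B=P$, it then suffices to treat
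\begin{equation*}
L=t'(I_n-P)t=\min_b\Big\{\sum_{j=1}^n(t_j-z_j'b)^2+n\lambda|b|^2\Big\}.
\end{equation*}
Let $L_i$ and $b_i$ be the minimum and the minimizer when the $i$th square is deleted. Trying $b=b_i$ in the full problem and $b=0$ in the reduced one gives
\begin{equation*}
0\le L-L_i\le(t_i-z_i'b_i)^2, \qquad n\lambda|b_i|^2\le L_i\le|t|^2 .
\end{equation*}
The second chain implies $\E|b_i|^8\le\lambda^{-4}$. As $b_i$ is independent of $z_i$, \eqref{eq:forms} yields $\|z_i'b_i\|_8\le C$. Thus $\|L-L_i\|_4\le C$, and \eqref{eq:ES} proves the claim for $P$.

For $B=S$, let $e$ be a vector of independent random signs, independent of $Z$. Since $\tr P=\E[e'Pe\mid Z]$, the case just proved and Jensen's inequality show that $\bar P=\tr(P)/n\in[0,1]$ satisfies $\|\bar P-\E\bar P\|_4\le Cn^{-1/2}$. Therefore
\begin{equation*}
\bar P|t|^2-\E\bar P\cdot\E|t|^2=\bar P\big(|t|^2-\E|t|^2\big)+(\bar P-\E\bar P)\,\E|t|^2
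\end{equation*}
has $L^4$ norm at most $C\sqrt n$. Centering at most doubles this norm, and $t'St=t'Pt-\bar P|t|^2$.
\end{proof}

\subsection*{Proof of Lemma \ref{L3}}

\begin{proof}
Fix a unit vector $b$ and put $u=Zb$. Then $\E[u_1^2]=b'\Sigma b\ge c$, and $\|u_1\|_4\le C$ by \eqref{eq:forms}. Since $S_{11}=\sum_{j\ne1}(P_{11}-P_{jj})/n$ and the observations are exchangeable,
\begin{equation}\label{eq:split}
\frac{\E[u'Su]}{n-1}=\E\big[u_1^2(P_{11}-P_{22})\big]+n\,\E[u_1u_2P_{12}].
\end{equation}
We show that, uniformly in $b$, the first term is $O(n^{-1/2})$ and the second is at least a positive constant.

Delete the first two observations and set $M=(n\lambda I_k+\sum_{i\ge3}z_iz_i')^{-1}$. Let $Q$ be the $2\times2$ matrix with entries $q_{ij}=z_i'Mz_j$, and let $d_i=1+q_{ii}$. By the Woodbury identity, the upper left $2\times2$ block of $P$ is $I_2-(I_2+Q)^{-1}$. Hence
\begin{equation*}
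P_{11}-P_{22}=\frac{d_1-d_2}{\Delta}, \qquad P_{12}=\frac{q_{12}}{\Delta}, \qquad \Delta=\det(I_2+Q)=d_1d_2-q_{12}^2\ge1 .
\end{equation*}

\emph{The diagonal term.} We have $|M|\le1/(n\lambda)$, so $\tr(\Sigma M)\le C$. Applying \eqref{eq:forms} given $M$ shows that $\|q_{ii}-\tr(\Sigma M)\|_2\le Cn^{-1/2}$. Thus $\|d_1\|_2\le C$ and $\|d_1-d_2\|_2\le Cn^{-1/2}$. By Cauchy--Schwarz, the first term of \eqref{eq:split} is $O(n^{-1/2})$.

\emph{The off-diagonal term.} Put $g_i=u_i/\sqrt{d_i}$ and $h_i=M^{1/2}z_i/\sqrt{d_i}$. Then $|h_i|<1$ and
\begin{equation*}
u_1u_2P_{12}=g_1g_2\,\frac{h_1'h_2}{1-(h_1'h_2)^2}=\sum_{j=1,3,5,\dots}g_1g_2\,(h_1'h_2)^j .
\end{equation*}
The terms share one sign and $|P_{12}|\le1$, so the partial sums are dominated by $|u_1u_2|$ and we may integrate term by term. Given $M$, the pairs $(g_1,h_1)$ and $(g_2,h_2)$ are i.i.d. Each term therefore has a square as its conditional mean:
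\begin{equation*}
\E\big[g_1g_2(h_1'h_2)^j\mid M\big]=\big|\E[g_1h_1^{\otimes j}\mid M]\big|^2\ge0 .
\end{equation*}
Keeping only $j=1$ gives $\E[u_1u_2P_{12}]\ge\E|a|^2$, where $a=\E[g_1h_1\mid M]$.

Finally, $b'M^{-1/2}a=\E[g_1^2\mid M]$. Two applications of Cauchy--Schwarz give
\begin{align*}
\big(\E[g_1^2]\big)^2&\le\E[b'M^{-1}b]\;\E|a|^2\le n(\lambda+|\Sigma|)\,\E|a|^2 ,\\
c^2\le\big(\E[u_1^2]\big)^2&\le\E[u_1^2d_1]\;\E[g_1^2]\le C\,\E[g_1^2] .
\end{align*}
Together they bound $n\,\E|a|^2$ away from zero, as required.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{app:T1}

\begin{proof}
Let $A$ be deterministic and symmetric with $|A|\le C$. Applying \eqref{eq:forms} to $\xi=\sqrt k\,\pi$ with $r=2+\delta/2$ gives $\E|\pi'A\pi-\alpha^2\tr(A)/k|^r\le Ck^{-r/2}$. This is summable in $n$, so
\begin{equation}\label{eq:lln}
\pi'A\pi-\alpha^2\tr(A)/k\to_{a.s.}0, \qquad\text{and in particular}\qquad |\pi|^2\to_{a.s.}\alpha^2 .
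\end{equation}
Take $A=\E[Z'PZ]/n$, which satisfies $0\preceq A\preceq\Sigma$. The nonzero eigenvalues of $Z'PZ/n$ are $\ell_j^2/(\ell_j+\lambda)=\ell_j-\lambda\ell_j/(\ell_j+\lambda)$, whence $\tr A=\tr\Sigma-\lambda\E[\tr P]$. By \eqref{eq:trace} and bounded convergence,
\begin{equation*}
\E[\tr P]/k\to p\lam, \qquad \E[\tr P]/n\to1-\lambda v\lam=\gamma p\lam .
\end{equation*}
Substituting in \eqref{eq:num}--\eqref{eq:rem} with $B=P$, we obtain
\begin{equation*}
\frac{x'P\varepsilon}{n}\to_{a.s.}\sigma_{\varepsilon\nu}\,\gamma p\lam, \qquad
\frac{x'Px}{n}\to_{a.s.}\alpha^2\big(\tau-\lambda p\lam\big)+\sigma_\nu^2\,\gamma p\lam .
\end{equation*}
The last two summands are nonnegative, and they cannot both vanish because $\tau>0$. Taking the ratio proves the theorem.
\end{proof}

\noindent\emph{Remark.} If the $\xi_j=\sqrt k\,\pi_j$ are the first $k$ terms of a single i.i.d.\ sequence, finite variance suffices for \eqref{eq:lln}, and hence for all our results. Indeed, \eqref{eq:lln} holds for the centered truncation $\xi^{(T)}$ at level $T$, with its variance in place of $\alpha^2$. Truncation changes $\xi'A\xi/k$ by at most $|A|\,|\xi-\xi^{(T)}|\,(|\xi|+|\xi^{(T)}|)/k$. By the strong law of large numbers, the upper limit of this bound is at most $C\|\xi_1-\xi_1^{(T)}\|_2$, which tends to zero as $T\to\infty$.

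\section{Proof of Theorem \ref{T2}}\label{app:T2}

\begin{proof}
Take $B=S$ in \eqref{eq:num} and \eqref{eq:den}. Since $\tr S=0$, Lemma \ref{L3} gives, for all large $n$,
\begin{equation*}
\frac{|x'S\varepsilon|}{n(1+|\pi|)^2}\le|R_{1n}|, \qquad
\frac{x'Sx}{n(1+|\pi|)^2}\ge c\Big(\frac{|\pi|}{1+|\pi|}\Big)^2-|R_{2n}| .
\end{equation*}
By \eqref{eq:rem}, almost surely the first quantity tends to zero and the second has a positive lower limit. Hence $\widehat\beta_\lambda$ is eventually well defined, and $\widehat\beta_\lambda-\beta=x'S\varepsilon/x'Sx\to_{a.s.}0$. Under Assumption \ref{A3}, the condition on $|\pi|$ holds by \eqref{eq:lln}.
\end{proof}

\section{Proof of Corollary \ref{C1}}\label{app:C1}

\begin{proof}
Equation \eqref{eq:den} with $B=I_n$ and \eqref{eq:lln} with $A=\Sigma$ give $x'x/n\to_{a.s.}\alpha^2\tau+\sigma_\nu^2$. Combining this with $\tr(P)/n\to_{a.s.}\gamma p\lam$ and the limit of $x'Px/n$ in Appendix \ref{app:T1} yields the stated limit. By \eqref{eq:den} with $B=S$ and Lemma \ref{L3}, it is at least $c\alpha^2$.
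\end{proof}

\end{appendices}

\end{document}
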